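# Boosting, Model Selection and Residual Fitting: a Black-Box Separation for Randomly Placed Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The base procedure of MS-$L_2$Boosting chooses a predictor by its residual sum of squares together with the trace of the boosting operator. We show that the second argument can make a base procedure far more powerful. Our model is a black-box one, in which an algorithm sees a dictionary of $p$ predictors only through calls to its base procedure. The noise is Gaussian with known variance. The signal combines $s$ uniformly drawn predictors, with bounded coefficients fixed before the draw.

Suppose that $p$ exceeds a fixed power of $n$ and that $2\le s\le\sqrt{n/\log p}$. Every algorithm whose base procedure only fits residuals then has, on some dictionary, in-sample error at least of order $s\sqrt{\log p/n}$, unless it makes more than $p^c$ calls. With a randomized base procedure that also sees the trace, a new algorithm attains $s^2/n$, up to powers of $\log(np)$, on every dictionary. Its number of calls is polynomial in $n$, $s$ and $\log p$. Both statements hold with probability at least $0.9$. The slow rate returns, already for $s=2$, if the support is worst-case or if the base procedure always minimizes its criterion exactly.

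## 1 Introduction

Boosting builds a regression function by repeated calls to a base procedure. It never has to list the functions among which that procedure chooses, so it can work with very large dictionaries. In $L_2$Boosting (Friedman, 2001), the base procedure receives a residual vector and returns the predictor that fits it best. Orthogonal matching pursuit, relaxed greedy algorithms and Frank–Wolfe computation of the Lasso use the dictionary in the same way. The best of these methods attain the slow rate $\sqrt{\log p/n}$ on every design, for signals of bounded $\ell_1$-norm (cf. Barron et al., 2008). Fast rates, of order $1/n$ up to logarithms, are known for greedy methods under conditions on the design (e.g. Ing and Lai, 2011). Exhaustive model selection attains $s\log p/n$ without such conditions (Foster and George, 1994; Birgé and Massart, 2001), but it searches over all subsets.

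Bühlmann and Yu (2005, 2006) proposed to move model selection inside the base procedure. Their MS-$L_2$Boosting scores each predictor by a criterion $C(RSS,k)$, where $k$ is the trace that the boosting operator would have after using this predictor. They observed that such a selector is no longer a function of the residuals alone, and they offered the method as a cheap substitute for exhaustive search. Their theory concerns orthogonal designs, where the trace term changes soft-thresholding into the nonnegative garrote. This leaves a basic question: can a base procedure that sees the trace achieve something that no use of residual fitting can?

Several results describe the difficulty of general designs. Zhang et al. (2017) and Dalalyan et al. (2017) give designs on which the Lasso or related penalized estimators have the slow rate. Zhang et al. (2014) prove a lower bound for efficient estimators with sparse output, under a complexity assumption. Kelner et al. (2021, 2023) study what can be gained by preconditioning. For random supports, Candès and Plan (2009) obtain the fast rate on incoherent designs.

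The closest positive result is by Chandrasekaran et al. (2025). For every design and most supports, they obtain error $n^{-1/2}$ times a polynomial in $s$, $\log p$ and the iterated logarithm of a condition number. Their coefficients may depend on the whole support, which we do not allow. Their algorithm reads the entire dictionary.

This paper answers the question above by counting calls to the base procedure, as Freund (1995) did for classification. We consider Gaussian noise and signals made of $s$ randomly drawn predictors, with bounded coefficients fixed in advance.

- For dictionaries of at least a fixed polynomial size, and $2\le s\le\sqrt{n/\log p}$, no algorithm with $p^c$ calls to a residual-fitting base procedure improves on $s\sqrt{\log p/n}$ for all dictionaries (Theorem 1). The bound needs no complexity assumption and allows any output.
- With a randomized model-selection base procedure, a number of calls polynomial in $n$, $s$ and $\log p$ gives the square of this error, up to logarithmic factors, on every dictionary (Theorem 2).
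- For $s=2$, neither the randomness of the support nor that of the base procedure can be dropped (Theorem 3).

The algorithm in Theorem 2 is not MS-$L_2$Boosting itself. It uses a randomized form of the same selector, with a different operator and criterion.

## 2 Boosting by residual fitting

A dictionary is a list $x_1,\dots,x_p$ of unit vectors in $\mathbb R^n$, with repetitions allowed. We observe

$$Y=\mu+\varepsilon,\qquad \mu=\sum_{i=1}^s\beta_i x_{J_i},\qquad \varepsilon\sim\mathcal N(0,\sigma^2I). \tag{1}$$

The numbers $\beta_i$ are fixed. The indices $J_i$ are independent, uniform on $\{1,\dots,p\}$, and independent of $\varepsilon$. With unit columns, a coefficient of size $\sqrt n$ corresponds to a signal of size one per observation; this is the meaning of "bounded" above. The error of an estimate $\hat F\in\mathbb R^n$ is $n^{-1}\|\hat F-\mu\|^2$.

### 2.1 Base procedures as selectors

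Let $\mathcal H_j=x_jx_j^T$. For a vector $U\ne0$ and an $n\times n$ matrix $\mathcal B$, put

$$\begin{aligned}RSS_j&=\|U-\mathcal H_jU\|^2=\|U\|^2-(x_j^TU)^2,\\ k_j&=\operatorname{tr}\{I-(I-\mathcal H_j)(I-\mathcal B)\}=\operatorname{tr}\mathcal B+x_j^T(I-\mathcal B)x_j.\end{aligned} \tag{2}$$

A *criterion* is a real function $C(RSS,k)$ that is nondecreasing in both arguments.

**Model-selection selectors.** The input is $(U,\mathcal B,C)$. The *exact* selector returns the vector $x_j$ that minimizes $C(RSS_j,k_j)$, with ties going to the smallest index. The *randomized* selector returns $x_j$ with probability proportional to $\exp\{-C(RSS_j,k_j)\}$. MS-$L_2$Boosting uses the exact selector, with $\mathcal B$ the current boosting operator and $U=(I-\mathcal B)Y$. Randomization of this kind is also used in softmax trees (Dombry and Duchamps, 2024).

**Residual selectors.** These are the exact minimizer of $RSS_j$, and the randomized selectors whose criterion depends only on $RSS$.

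A *black-box algorithm* receives $Y$ and the numerical parameters of the problem. It learns about the dictionary only through selector calls, whose inputs it may choose adaptively. It may randomize, do any amount of other computation, and output any vector.

### 2.2 The best rate for residual fitting

**Theorem 1.** *There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge n^{1/c}$ and $2\le s\le\sqrt{n/\log p}$. In model (1), let $\sigma=1$ and $\beta_1=\dots=\beta_s=\sqrt n$. For every black-box algorithm that makes at most $p^c$ calls, all to residual selectors, there is a dictionary on which*

$$\mathbb P\Big(n^{-1}\|\hat F-\mu\|^2\ge c\,s\sqrt{\log p/n}\Big)\ge0.9.$$

All proofs are collected in section 6.

The rate in Theorem 1 is attained. After $m$ Frank–Wolfe steps for least squares over the $\ell_1$-ball of radius $s\sqrt n$, the excess residual sum of squares is $O(s^2n/m)$ (Jaggi, 2013). The error is therefore at most $4sn^{-1/2}\max_j|x_j^T\varepsilon|+O(s^2/m)$, and $O(s\sqrt n)$ calls suffice.

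## 3 Boosting with a model-selection selector

### 3.1 The trace as an expected model size

The trace of a product of hat matrices can seriously understate the degrees of freedom of boosting (Hastie, 2007). We use ridge operators, whose trace has an exact interpretation. Write $P_S$ for the orthogonal projection onto the span of the columns indexed by $S$.

**Lemma 1.** *Let $K=VV^T$ and $B=I-(I+K)^{-1}$. Draw a set $S$ of columns of $V$ with probability*

$$\det(V_S^TV_S)/\det(I+K). \tag{3}$$

*Then $\mathbb EP_S=B$ and $\mathbb E|S|=\operatorname{tr}B$.*

This identity is known (cf. Dereziński et al., 2020). The law (3) is a determinantal point process, and it can be sampled with polynomially many operations (Hough et al., 2006).

### 3.2 The algorithm

The inputs are $Y$, $p\ge2$, $s$, $\sigma$, a number $\rho\ge2$ with $\max_i|\beta_i|\le\rho\sigma$, and $0<\delta\le1/2$. Put

$$\ell=\log(ps\rho/\delta),\qquad\Lambda=40\ell,\qquad\lambda=16\sigma^2\ell,\qquad y=Y/\sqrt\lambda.$$

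Let $G$ consist of the numbers $\pm(1+\Lambda^{-1/2})^r$, $r=0,1,\dots$, up to the first $r$ at which the modulus reaches $\rho$. Its size $N$ is at most $5\sqrt\Lambda\log\rho$, and its elements have modulus at most $2\rho$. The remaining parameters are

$$\begin{gathered}H=60sN\Lambda,\qquad T=\frac{\delta}{10^4H},\qquad\Omega=(s\rho+\sqrt n)^2,\\ M=\lceil16\Omega\rceil,\qquad\nu=T/M,\qquad Q=\lceil320M\Omega^2s^2N^2\rho^4\rceil.\end{gathered}$$

**Randomized MS-boosting**

*Step 1 (start).* Set $u_0=0\in\mathbb R^n$ and $A_0=0\in\mathbb R^{n\times n}$. Carry out Steps 2–4 for $m=0,\dots,M-1$.

*Step 2 (selection).* Define

$$L_m(j,b)=\exp\big(b\,x_j^Tu_m-\tfrac12b^2x_j^TA_mx_j\big).$$

Draw $x_{j_1},\dots,x_{j_Q}$ independently, with probabilities proportional to $\sum_{b\in G}L_m(j,b)$.

*Step 3 (fit).* Put

$$K_m=\frac{sN}{Q}\sum_{r=1}^Q\frac{\sum_{b\in G}b^2L_m(j_r,b)}{\sum_{b\in G}L_m(j_r,b)}\,x_{j_r}x_{j_r}^T,\qquad R_m=(I+K_m)^{-1},\qquad B_m=I-R_m.$$

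Write $K_m=VV^T$, where the columns of $V$ are the weighted vectors $x_{j_r}$. Draw a candidate set of predictors from (3) and store it.

*Step 4 (update).* With a fresh $W_m\sim\mathcal N(0,I)$, put

$$u_{m+1}=u_m+\nu R_my+\sqrt\nu\,R_m^{1/2}W_m,\qquad A_{m+1}=A_m+\nu R_m.$$

*Step 5 (final model).* Make $\lceil\log_2(4/\delta)\rceil$ independent runs of Steps 1–4. Among all stored sets, let $\hat S$ minimize $\|Y-P_SY\|^2+3\lambda|S|$. Output $\hat F=P_{\hat S}Y$.

Each draw in Step 2 is one call to a randomized model-selection selector. Indeed, take $U=u_m$, $\mathcal B=I-A_m$ and

$$C(RSS,k)=-\log\sum_{b\in G}\cosh\Big(b\sqrt{\|U\|^2-RSS}\Big)\exp\{-b^2(k-\operatorname{tr}\mathcal B)/2\}.$$

For $m=0$, use a constant criterion. The function $C$ is nondecreasing in both arguments and, like $gMDL$, it is a mixture code length. Moreover, $U$ is the residual $(I-\mathcal B)y$ plus artificial noise.

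Several ingredients come from elsewhere. Observing a vector through Gaussian noise, in a metric adapted to the current weights, is the mechanism of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). With a ridge operator, the two statistics in (2) are those used in sparse Bayesian learning (Tipping and Faul, 2003).

### 3.3 A fast rate on every dictionary

**Theorem 2.** *Consider model (1) with any dictionary and with $\max_i|\beta_i|\le\rho\sigma$. With probability at least $1-\delta$, over the indices, the noise and the algorithm, randomized MS-boosting satisfies*

$$n^{-1}\|\hat F-\mu\|^2\le C_0\,\frac{\sigma^2s^2\ell^4(\log\rho)^2}{\delta n},\qquad|\hat S|\le C_0\,\frac{s^2\ell^3(\log\rho)^2}{\delta},$$

*where $C_0$ is universal. The numbers of selector calls and of other real-arithmetic operations are polynomial in $n$, $s$, $\rho$ and $\ell$.*

There is no condition on coherence or eigenvalues. Since columns may repeat, the theorem covers any distribution of predictors that is generated from $\log_2p$ random bits. If $s^2\le p$, conditioning on distinct indices gives the same result for sampling without replacement, with failure probability $2\delta$.

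The idea of the proof is as follows. If the response consisted of the single term $bx_j$, then $L_m(j,b)$ would be the likelihood ratio of the run against a zero response. With several terms, the likelihood ratio for inserting one of them differs from $L_m$ by an interaction factor. The ridge operator is built from the weights $L_m$ themselves, and this makes the interactions small on average over the inserted position. An entropy bound then shows that the traces of the operators cannot stay large.

### 3.4 Worst-case supports and exact selection

**Theorem 3.** *Let $n$ exceed a universal constant, let $n\le p\le e^n$, and let $\sigma=1$ and $s=2$. Consider a black-box algorithm that makes at most $p^{1/8}$ calls and is not told the coefficients.*

*(i) Whatever selectors it uses, there are a dictionary and a fixed signal $\mu=\beta_1x_{j_1}+\beta_2x_{j_2}$, with $|\beta_i|\le2\sqrt n$, for which the error is at least $\frac16\sqrt{\log p/n}$ with probability at least $0.9$.*

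*(ii) If it uses only exact selectors, there are a dictionary and coefficients $|\beta_i|\le2\sqrt n$ for which the same lower bound holds in model (1) with probability at least $1/5$.*

## 4 A comparison for large dictionaries

In the setting of Theorem 1, put $r_n=s\sqrt{\log p/n}$. Residual fitting cannot improve on the order $r_n$ with $p^c$ calls. Theorem 2, with $\rho=\sqrt n$ and $\delta=0.1$, gives the error

$$O\big(r_n^2(\log p)^3(\log n)^2\big)$$

with a number of calls polynomial in $n$.

For $s=2$ and $\log p\asymp(\log n)^2$, the results determine the best error that polynomially many calls can guarantee on every dictionary with probability $0.9$. Up to powers of $\log n$, it is as follows.

| Selectors allowed | Random support | Worst-case support |
|---|---|---|
| Residual, exact or randomized | $n^{-1/2}$ | $n^{-1/2}$ |
| Model-selection, exact | $n^{-1/2}$ | $n^{-1/2}$ |
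| Model-selection, exact or randomized | $n^{-1}$ | $n^{-1/2}$ |

For fixed $s\ge2$ and $\log p\asymp n^\alpha$ with $0<\alpha<1/7$, the bound in Theorem 2 is still $o(r_n)$. To match it on every dictionary, residual fitting needs $\exp(c'n^\alpha)$ calls, for some $c'>0$.

## 5 Conclusions

For randomly placed sparse signals in the black-box model, giving a randomized base procedure access to the trace changes the attainable rate from $n^{-1/2}$ to $n^{-1}$, up to logarithmic factors and for fixed sparsity. No choice of step-sizes, refitting or stopping rule lets residual fitting achieve this on all dictionaries.

The positive result has limits. It loses a factor $s$ and logarithmic factors against exhaustive search. It concerns in-sample error with known noise level, and the coefficients are fixed before the positions are drawn. The polynomial number of calls is large, and the cost of one call is not counted. For an explicitly listed dictionary, that cost is polynomial in $n$ and $p$. The lower bounds concern unstructured dictionaries, and do not apply to algorithms that use the special form of, say, trees.

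## 6 Proofs

### 6.1 Preliminaries for the lower bounds

Suppose that some columns are deleted from a dictionary. A selector on the full dictionary, conditioned on not returning a deleted column, has the law of the same selector on the reduced dictionary. Runs on the two dictionaries with the same $Y$ can thus be coupled to agree until the full run first returns a deleted column. We call this the *deletion coupling*.

For $w$ uniform on the unit sphere of $\mathbb R^r$, $r\ge2$, we use the standard cap bounds

$$\mathbb P(|w_1|>t)\le2e^{-rt^2/2},\qquad\mathbb P(w_1\ge t)\ge e^{-C_1(1+rt^2)}. \tag{4}$$

The second holds for $0\le t\le0.95$, with $C_1$ universal.

**Lemma 2.** *Let $O=aw+Z$, with $a$ fixed and $Z\sim\mathcal N(0,I_r)$ independent of $w$. Let $v\in\mathbb R^r$ be a function of $O$ and of variables independent of $(w,Z)$. Then*

$$\mathbb P(|w^Tv|>t\|v\|)\le2\exp(a^2/2-rt^2/4).$$

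*Proof.* For $a=0$, the event has probability at most $2e^{-rt^2/2}$. The density of $(w,O)$ with respect to that case is $\exp(aw^TO-a^2/2)$, whose second moment is $e^{a^2}$. Apply the Cauchy–Schwarz inequality. □

### 6.2 Proof of Theorem 1

We draw the dictionary at random and show that the error bound holds with probability tending to one, uniformly in $p$, $s$ and the algorithm. Averaging then gives a fixed dictionary.

*The dictionary.* Let $d=\lfloor c_0\log p\rfloor$, where $0<c_0\le1$ is so small that $e^{-C_1(1+d)}\ge p^{-1/4}$ for large $p$. The assumption on $s$ gives $d\le n/4$. Put $h^2=\sqrt{d/n}/80$, and write vectors as $U=(U',U'')\in\mathbb R^d\times\mathbb R^{n-d}$.

The columns are independent. Each has the form

$$\big(\sqrt{1-h^2}\,g,\ hw\big)\quad\text{with probability }1-p^{-1/4},\qquad(0,w)\quad\text{otherwise},$$

where $g$ and $w$ are independent uniform unit vectors. We take $c\le1/8$, so that $p\ge n^8$. With probability tending to one, the $J_i$ are distinct and all their columns have the first form. Condition on this event, and denote the components of these *true columns* by $(g_i,w_i)$.

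*Every query has many good answers.* For $U\ne0$, let

$$t(U)=\max\big\{0.9\|U'\|,\ \sqrt{d/n}\,\|U''\|\big\}.$$

A random column $x$ satisfies $x^TU\ge t(U)$ with probability at least $p^{-1/2}$. If the first term is the maximum, this follows from (4) by considering columns of the first form with $g^TU'\ge0.95\|U'\|$ and $w^TU''\ge0$. Otherwise it follows from (4) by considering columns of the second form.

We apply the $\epsilon$-net theorem for half-spaces (Blumer et al., 1989). It says that $m\ge8/\epsilon$ independent points in $\mathbb R^n$ meet every half-space of probability at least $\epsilon$, except with probability $2(2m)^{n+1}2^{-\epsilon m/2}$. Take $\epsilon=p^{-1/2}$ and $\lfloor p^{1/4}/2\rfloor$ disjoint groups of $m=\lceil p^{3/4}\rceil$ non-true columns. Since $p\ge n^8$, with probability tending to one,

$$\text{for every }U\ne0,\text{ at least }p^{1/4}/3\text{ non-true columns satisfy }x^TU\ge t(U). \tag{5}$$

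*The true columns are not among them.* Run the algorithm on $Y$ with the true columns deleted. Any query $U$ of this reduced run depends on the true columns only through $Y$.

Fix $i$ and choose $i'\ne i$. The query depends on $(g_i,g_{i'})$ only through their sum. By (4), $\|g_i+g_{i'}\|/2\le0.75$ except with probability $2e^{-d/128}$. Given the sum, $(g_i-g_{i'})/2$ has length at most one and a uniform direction in its orthogonal complement. Another use of (4) gives $|g_i^TU'|\le0.8\|U'\|$, except with probability exponentially small in $d$.

Lemma 2, with $a^2=nh^2$ and $t=4h$, gives $|w_i^TU''|\le4h\|U''\|$ except with probability $2e^{-3nh^2/2}$. Here $nh^2\ge d/80$. Hence, for universal $c_2,C_2>0$, with probability at least $1-C_2p^{-c_2}$,

$$|x_{J_i}^TU|\le0.8\|U'\|+4h^2\|U''\|<t(U). \tag{6}$$

Under (5) and (6), the exact residual selector does not return $x_{J_i}$. A randomized residual selector returns it with probability at most $3p^{-1/4}$, because its weights are nondecreasing in $|x^TU|$. By the deletion coupling, the full and reduced runs differ with probability at most

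$$o(1)+p^cs\,(C_2p^{-c_2}+3p^{-1/4}).$$

Since $s\le n\le p^c$, this tends to zero if $c$ is small enough.

*The reduced run has large error.* Write $\sum_iw_i=\varrho\bar w$, where $\bar w$ is a uniform unit vector independent of the length $\varrho$. We have $\mathbb E\varrho^2=s$ and $\operatorname{Var}(\varrho^2)=2s(s-1)/(n-d)$. Thus $s/2\le\varrho^2\le2s$ with probability tending to one. Condition on such a value, and put $a^2=nh^2\varrho^2\le n/40$.

The reduced run depends on $\bar w$ only through $Y''=a\bar w+\varepsilon''$. Lemma 2 with $t=1/2$ shows that $|\bar w^T\hat F''|\le\|\hat F''\|/2$ with probability tending to one. On that event,

$$\|\hat F-\mu\|^2\ge\|\hat F''-a\bar w\|^2\ge\tfrac34a^2\ge\tfrac38nsh^2.$$

This is the assertion, after decreasing $c$ if necessary. □

### 6.3 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Expansion in principal minors gives $\sum_S\det(V_S^TV_S)=\det(I+K)$. Apply this formula also after appending a column $v$ to $V$, and subtract:

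$$\begin{aligned}\sum_S\det(V_S^TV_S)\,\|(I-P_S)v\|^2&=\det(I+K+vv^T)-\det(I+K)\\&=\det(I+K)\,v^T(I+K)^{-1}v.\end{aligned}$$

Since $v$ is arbitrary, $\mathbb EP_S=B$. Sets of positive probability have independent columns, so $|S|=\operatorname{tr}P_S$. □

**Lemma 3.** *Let $f(b)=\exp(bw-b^2v/2)$, with $w\in\mathbb R$ and $0\le v\le1$. If $|\theta|\le\rho$ and $\theta^2v\le\Lambda$, then some $b\in G$ satisfies $f(\theta)\le2f(b)$ and $\theta^2f(\theta)\le2b^2f(b)$.*

*Proof.* Let $b'\le\theta\le b''$ be neighbors in $G$, and let $b$ be the one with the larger value of $f$. Then $\log f(\theta)\le\log f(b)+v(b''-b')^2/8$. If the neighbors are $-1$ and $1$, the last term is at most $1/2$ and $\theta^2\le b^2$. Otherwise $b''-b'\le\Lambda^{-1/2}|\theta|$. The last term is then at most $1/8$, and $\theta^2\le(9/8)^2b^2$. □

**Proof of Theorem 2.** Divide $Y$, $\mu$, $\varepsilon$ and the $\beta_i$ by $\sqrt\lambda$, and keep the symbols $\mu$, $\varepsilon$, $\beta_i$. Then $y=\mu+\varepsilon$ and $|\beta_i|\le\rho$. From $\ell\ge\log8$ and the bound on $N$,

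$$4\log(1600\,e\,s^2pN)\le48+9\ell\le\Lambda-1. \tag{7}$$

Also $\Lambda\ge80$, $\nu\Omega\le1/16$ and $0\preceq A_m\preceq TI\preceq I$.

*Part 1: the noise.* Since $\mathbb E\exp(\chi_r^2/4)=2^{r/2}$, we have $\mathbb P(\|P_S\varepsilon\|^2>|S|)\le(\sqrt2e^{-4\ell})^{|S|}$. A union bound, and the same estimate for $\|\varepsilon\|^2$, show that with probability at least $1-\delta/4$,

$$\|P_S\varepsilon\|^2\le|S|\ \text{ for all }S\subset\{1,\dots,p\},\qquad\|\varepsilon\|^2\le n. \tag{8}$$

Fix such an $\varepsilon$ for the rest of the proof. Lemma 1 gives, for every possible value of $B_m$,

$$\varepsilon^TB_m\varepsilon\le\operatorname{tr}B_m. \tag{9}$$

Put $\mu_{-i}=\mu-\beta_ix_{J_i}$. The squared norms of $y$, $\mu$, $\mu_{-i}$ and $\varepsilon$ are at most $\Omega$.

*Part 2: a stopping time.* Consider one run. Let $\mathcal F_m$ be generated by $J=(J_1,\dots,J_s)$, the selections in rounds $0,\dots,m$, and $W_0,\dots,W_{m-1}$. Write $\langle\cdot\rangle$ for the average over the $pN$ pairs $(j,b)$. Define

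$$z_m=\langle L_m\rangle,\qquad\bar K_m=\frac{sN}{z_m}\langle b^2L_m\,x_jx_j^T\rangle,\qquad D_m=\nu\sum_{l<m}\operatorname{tr}B_l.$$

For the true terms, define

$$I_i(m)=\beta_i^2x_{J_i}^TA_mx_{J_i},\qquad\Theta_i(m)=\sqrt\nu\sum_{l<m}\beta_ix_{J_i}^TR_l^{1/2}W_l,$$

$$\Gamma_m=T\nu\sum_{l<m}\sum_{i=1}^s\beta_i^2\big\{(x_{J_i}^TR_l\mu_{-i})^2+(x_{J_i}^TR_l\varepsilon)^2\big\}.$$

Let $\tau$ be the first $m\le M$ at which one of the following fails:

- (a) $1/2\le z_m\le2$;
- (b) $\|K_m-\bar K_m\|_{\rm op}\le1/\Omega$, required only for $m<M$;
- (c) $\Theta_i(m)\ge-I_i(m)/4-2\log(20s)$ for all $i$;
- (d) $D_m\le H$;
- (e) $\Gamma_m\le1/4$.

Put $\tau=\infty$ if none fails, and $\tau'=\min(\tau,M)$.

The matrix $K_m$ is an average of $Q$ conditionally independent matrices, with mean $\bar K_m$ and Frobenius norm at most $4sN\rho^2$. By Chebyshev's inequality and the choice of $Q$, the probability that (b) ever fails is at most $1/20$.

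Each $\exp(-\Theta_i/2-I_i/8)$ is a positive martingale started at one. By the maximal inequality, the probability that (c) ever fails is at most $1/20$. Both bounds hold for every value of $J$.

*Part 3: bounds before time $\tau$.* For $m<\tau$, condition (e) and the Cauchy–Schwarz inequality give

$$|\beta_ix_{J_i}^TA_m\mu_{-i}|\le\tfrac12,\qquad|\beta_ix_{J_i}^TA_m\varepsilon|\le\tfrac12. \tag{10}$$

Together with (c), this yields

$$\begin{aligned}\log L_m(J_i,\beta_i)&=\tfrac12I_i(m)+\beta_ix_{J_i}^TA_m(\mu_{-i}+\varepsilon)+\Theta_i(m)\\&\ge\tfrac14I_i(m)-1-2\log(20s).\end{aligned}$$

If $I_i(m)\le\Lambda$, Lemma 3 and (a) give $L_m(J_i,\beta_i)\le2pNz_m\le4pN$. By (7), it follows that $I_i(m)\le\Lambda-1$. Since $I_i(0)=0$ and the increments are at most $\nu\rho^2\le1$, induction shows that

$$I_i(m)\le\Lambda-1,\qquad\mu^TA_m\mu\le s(\Lambda-\tfrac12)\qquad(m<\tau). \tag{11}$$

The second bound uses (10) and the identity $\mu^TA_m\mu=\sum_i\{I_i(m)+\beta_ix_{J_i}^TA_m\mu_{-i}\}$.

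For $\|v\|^2\le\Omega$ and $m<M$, let $E_m(v)$ be the event that (a) and (b) hold at all times up to $m$, that $v^TA_{m+1}v\le H$, and that $D_{m+1}\le2H$. These events decrease in $m$.

If $m<\tau'$, then (11) gives $\mu^TA_{m+1}\mu\le s\Lambda$, and hence $\mu_{-i}^TA_{m+1}\mu_{-i}\le2s\Lambda+2\Lambda\le H$. Also $D_{m+1}\le H+\nu n\le2H$. Therefore

$$\{m<\tau'\}\subset E_m(\mu)\cap\bigcap_iE_m(\mu_{-i}). \tag{12}$$

Now put

$$V_m(v)=sN\langle b^2L_m\,(x_j^TR_mv)^2\rangle=z_m\,v^TR_m\bar K_mR_mv.$$

The matrix $R_mK_mR_m=R_mB_m$ is dominated by both $R_m$ and $B_m$. Under (a) and (b), using (9), we thus have

$$V_m(v)\le2(v^TR_mv+1),\qquad V_m(\varepsilon)\le2(\operatorname{tr}B_m+1).$$

Summing gives a bound that holds on every path, whichever response the algorithm is run on:

$$\nu\sum_{m<M}1_{E_m(v)}\{V_m(v)+V_m(\varepsilon)\}\le6H+4T\le8H. \tag{13}$$

*Part 4: the total weight.* Fix $J$. For each pair $(j,b)$, put

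$$a=\sqrt\nu\,bR_m^{1/2}x_j,\qquad\xi=\nu b\,x_j^TR_my.$$

Then $\|a\|^2\le1/4$, $|\xi|\le1/8$, and

$$L_{m+1}=L_m\exp(\xi+a^TW_m-\|a\|^2/2). \tag{14}$$

Let $\kappa_m=\langle L_m\xi^2\rangle^{1/2}$, so that $\kappa_m^2\le\nu^2V_m(y)\le2\nu^2\{V_m(\mu)+V_m(\varepsilon)\}$. By (12), (13) and the Cauchy–Schwarz inequality,

$$\sum_{m<\tau'}\kappa_m\le(16TH)^{1/2}\le0.03. \tag{15}$$

For $m<\tau'$, the conditional mean of $z_{m+1}-z_m$ is $\langle L_m(e^\xi-1)\rangle$, of modulus at most $2\sqrt2\kappa_m$. The total drift up to $\tau'$ therefore has modulus at most $0.1$.

Conditions (a) and (b) also give

$$\langle L_maa^T\rangle=\frac{z_m\nu}{sN}R_m^{1/2}\bar K_mR_m^{1/2}\preceq\nu I.$$

Let primes refer to a second pair $(j',b')$. Using $e^t-1\le t+t^2$ for $|t|\le1$, we get

$$\begin{aligned}\operatorname{Var}(z_{m+1}\mid\mathcal F_m)&=\big\langle\!\big\langle L_mL_m'e^{\xi+\xi'}(e^{a^Ta'}-1)\big\rangle\!\big\rangle\\&\le\|\langle L_me^\xi a\rangle\|^2+e^{1/4}\big\langle\!\big\langle L_mL_m'(a^Ta')^2\big\rangle\!\big\rangle\\&\le e^{1/4}z_m\nu\,(1+\tfrac14)\le4\nu.\end{aligned}$$

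The martingale part of $z_{\tau'}$ thus has second moment at most $4T$. Consequently

$$\mathbb P(|z_{\tau'}-1|>\tfrac12\mid J)\le25T\le\tfrac1{20},\qquad\mathbb E(z_{\tau'}^2\mid J)\le1.2^2. \tag{16}$$

*Part 5: the traces.* Keep $J$ fixed and put $\Psi_m=\langle L_m\log L_m\rangle$. By (14),

$$\begin{aligned}\mathbb E(\Psi_{m+1}\mid\mathcal F_m)-\Psi_m&=\big\langle L_m\{(e^\xi-1)\log L_m+e^\xi(\xi+\|a\|^2/2)\}\big\rangle\\&\ge\tfrac13\langle L_m\|a\|^2\rangle-2\kappa_m\langle L_m(1+|\log L_m|)^2\rangle^{1/2}.\end{aligned}$$

For $m<\tau'$, we have $L_m\le2pN$, and $1+\log(2pN)\le\Lambda/4$ by (7). Moreover, $L(1+|\log L|)^2\le2$ for $0<L\le1$. The last average is therefore at most $2+\Lambda^2/8\le\Lambda^2/4$.

By (a), (b) and $n\le\Omega$, we have $\langle L_m\|a\|^2\rangle\ge\nu(\operatorname{tr}B_m-1)/(2sN)$. So the conditional increment of $\Psi_m$ is at least

$$\frac{\nu(\operatorname{tr}B_m-1)}{6sN}-\Lambda\kappa_m.$$

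On the other hand, $\Psi_0=0$ and always $\Psi_m\le z_m\log(pNz_m)\le z_m\Lambda/4+z_m^2$. Hence $\mathbb E(\Psi_{\tau'}\mid J)\le\Lambda/3$ by (16). Summing the increments and using (15),

$$\mathbb E(D_{\tau'}\mid J)\le T+6sN(\Lambda/3+0.03\Lambda)\le3sN\Lambda=H/20.$$

It follows that $\mathbb P(D_{\tau'}>H\mid J)\le1/20$.

*Part 6: the interactions.* This is the only part that uses the distribution of $J$. Put $Z_l=\sqrt\nu R_l^{1/2}y+W_l$, so that $u_{l+1}=u_l+\sqrt\nu R_l^{1/2}Z_l$. The *transcript* at time $m$ consists of $Z_0,\dots,Z_{m-1}$ and the selections in rounds $0,\dots,m$. The response enters its law only through the conditional means of the $Z_l$.

Fix $i$ and condition on all indices except $J_i$. Let $\mathbb P^{-i}$ be the law of the transcript when the response is $\mu_{-i}+\varepsilon$. This law does not depend on $J_i$. Given $J_i=j$, multiplying the Gaussian density ratios shows that the actual transcript has density

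$$L_m(j,\beta_i)\exp\{-\beta_ix_j^TA_m(\mu_{-i}+\varepsilon)\}$$

with respect to $\mathbb P^{-i}$. On $\{m<\tau'\}$, by (10), (11) and Lemma 3, $\beta_i^2$ times this density is at most $2e\sum_{b\in G}b^2L_m(j,b)$.

We insert this bound, enlarge $\{m<\tau'\}$ to $E_m(\mu_{-i})$ by (12), and average over $j$. The event $E_m(\mu_{-i})$ is determined by the transcript and does not involve $j$. We obtain, conditionally on the other indices,

$$\begin{aligned}&\mathbb E\Big[1_{\{m<\tau'\}}\beta_i^2\big\{(x_{J_i}^TR_m\mu_{-i})^2+(x_{J_i}^TR_m\varepsilon)^2\big\}\Big]\\&\qquad\le\frac{2e}{s}\,\mathbb E^{-i}\Big[1_{E_m(\mu_{-i})}\{V_m(\mu_{-i})+V_m(\varepsilon)\}\Big].\end{aligned}$$

Sum over $m$ using (13), remove the conditioning, and sum over $i$. This gives $\mathbb E\Gamma_{\tau'}\le16eTH\le44TH$, and so $\mathbb P(\Gamma_{\tau'}>1/4)\le176\,TH$.

Call $J$ *good* if $\mathbb P(\Gamma_{\tau'}>1/4\mid J)\le1/20$. By Markov's inequality, $J$ fails to be good with probability at most $3520\,TH\le\delta/2$.

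*Part 7: the final model.* Let $J$ be good. Each of (a)–(e) fails at time $\tau\le M$ with probability at most $1/20$, so $\mathbb P(\tau=\infty\mid J)\ge3/4$. On this event, (11) and (d) give

$$\nu\sum_{m<M}(\mu^TR_m\mu+\operatorname{tr}B_m)\le2H.$$

Hence some round has $\mu^TR_m\mu+\operatorname{tr}B_m\le2H/T$. The candidate sets do not influence the run. By Lemma 1 and Markov's inequality, with conditional probability at least $2/3$ the candidate of that round satisfies

$$\|(I-P_S)\mu\|^2+|S|\le6H/T. \tag{17}$$

Each run thus stores a set satisfying (17) with probability at least $1/2$. All runs fail with probability at most $\delta/4$.

For any set $S$, put $\Delta_S=P_Sy-\mu$. This vector lies in the span of at most $|S|+s$ columns. By (8),

$$2|\varepsilon^T\Delta_S|\le2(|S|+s)+\tfrac12\|\Delta_S\|^2,\qquad\|\Delta_S\|^2\le\|(I-P_S)\mu\|^2+|S|.$$

In the present units, $\hat S$ minimizes $\|\Delta_S\|^2-2\varepsilon^T\Delta_S+3|S|$ among the stored sets. Comparison with a set satisfying (17) yields

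$$\tfrac12\|\Delta_{\hat S}\|^2+|\hat S|\le\tfrac32\|\Delta_S\|^2+5|S|+4s\le40H/T.$$

The total failure probability is at most $\delta/4+\delta/2+\delta/4=\delta$. Finally, $H/T=10^4H^2/\delta$ and $H\le300s\Lambda^{3/2}\log\rho$. Multiplying the squared error by $\lambda$ gives the stated bounds. The number of calls is $\lceil\log_2(4/\delta)\rceil MQ$. □

### 6.4 Proof of Theorem 3

(i) Put $h^2=\frac14\sqrt{\log p/n}\le\frac14$. Let $g$ and $w$ be independent $\mathcal N(0,I/n)$ vectors, and define

$$\zeta_\pm=\sqrt{1-h^2}\,g\pm hw,\qquad x_\pm=\zeta_\pm/\|\zeta_\pm\|,\qquad\beta_\pm=\pm\sqrt n\,\|\zeta_\pm\|.$$

Place $x_+$ and $x_-$ at two uniformly chosen distinct positions. Fill the other positions with independent uniform unit vectors. The signal is $\mu=\beta_+x_++\beta_-x_-=2\sqrt n\,hw$, and $|\beta_\pm|\le2\sqrt n$ with probability tending to one.

By the deletion coupling, the probability that $x_+$ is returned before $x_-$ is at most the probability that $x_+$ is returned when $x_-$ has been deleted. If $Y$ were independent of $\zeta_+$, the remaining $p-1$ columns would be exchangeable given $Y$. The latter probability would then be at most $q/(p-1)$, where $q$ bounds the number of calls.

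In fact, the coordinates of $(\zeta_+,Y)$ are $n$ independent Gaussian pairs with correlation $0\le r\le2h^2$. Their density with respect to the product of the marginals has second moment

$$(1-r^2)^{-n}\le e^{8nh^4}=\sqrt p.$$

By the Cauchy–Schwarz inequality and symmetry, either of $x_\pm$ is returned with probability at most

$$2\{q\sqrt p/(p-1)\}^{1/2}=o(1). \tag{18}$$

With both columns deleted, the output depends on $\mu$ only through $Y$. Given $Y$, the vector $\mu$ is Gaussian with covariance $4h^2(1+4h^2)^{-1}I\succeq2h^2I$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Therefore, for this reduced run,

$$\mathbb P(\|\hat F-\mu\|^2\le nh^2)\le\mathbb P(\chi_n^2\le n/2)=o(1).$$

The deletion coupling and averaging over the construction prove (i).

(ii) Use the construction from (i), with $p'=\lceil\sqrt p\rceil$ in place of $p$, for the first $p'$ columns. Fill the remaining positions alternately with copies of $x_+$ and $x_-$. The copies do not change the answer of any exact selector. Take $\beta_1=\beta_+$ and $\beta_2=\beta_-$.

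With probability tending to $1/4$, the index $J_1$ falls on a copy of $x_+$ and $J_2$ on a copy of $x_-$. This event is independent of the construction, and on it the argument for (i) applies. The bound (18) still tends to zero with $p'$ in place of $p$, since $q\le p^{1/8}$. The error is thus at least $\frac14\sqrt{\log p'/n}\ge\frac16\sqrt{\log p/n}$ with probability at least $1/4-o(1)$. Averaging gives the required dictionary and coefficients. □

## References

Barron, A.R., Cohen, A., Dahmen, W. and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. Ann. Statist. **36**, 64–94.

Birgé, L. and Massart, P. (2001). Gaussian model selection. J. Eur. Math. Soc. **3**, 203–268.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K. (1989). Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965.

Bühlmann, P. and Yu, B. (2005). Boosting, model selection, Lasso and nonnegative garrote. Preprint.

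Bühlmann, P. and Yu, B. (2006). Sparse boosting. J. Mach. Learn. Res. **7**, 1001–1024.

Candès, E.J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. Ann. Statist. **37**, 2145–2177.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Dalalyan, A.S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. Bernoulli **23**, 552–581.

Dereziński, M., Khanna, R. and Mahoney, M.W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. Adv. Neural Inf. Process. Syst. **33**.

Dombry, C. and Duchamps, J.-J. (2024). Infinitesimal gradient boosting. Stochastic Process. Appl. **170**.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. IEEE Trans. Inform. Theory **68**, 7423–7426.

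Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569.

Foster, D.P. and George, E.I. (1994). The risk inflation criterion for multiple regression. Ann. Statist. **22**, 1947–1975.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. Inform. and Comput. **121**, 256–285.

Friedman, J.H. (2001). Greedy function approximation: a gradient boosting machine. Ann. Statist. **29**, 1189–1232.

Hastie, T. (2007). Comment on "Boosting algorithms: regularization, prediction and model fitting". Statist. Sci. **22**, 513–515.

Hough, J.B., Krishnapur, M., Peres, Y. and Virág, B. (2006). Determinantal processes and independence. Probab. Surv. **3**, 206–229.

Ing, C.-K. and Lai, T.L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. Statist. Sinica **21**, 1473–1513.

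Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. In Proc. 30th International Conference on Machine Learning.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Tipping, M.E. and Faul, A.C. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. In Proc. 9th International Workshop on Artificial Intelligence and Statistics.

Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In Proc. 27th Conference on Learning Theory.

Zhang, Y., Wainwright, M.J. and Jordan, M.I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron. J. Statist. **11**, 752–799.
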